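# A short proof of the law of the iterated logarithm for d-dimensional stochastic approximation under an almost sure invariance principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koval and Schwabe (2003) found the exact constant in the law of the iterated logarithm for convergent $d$-dimensional stochastic approximation procedures with regular step sizes, a stable linearization, and noise that obeys an almost sure invariance principle with nonsingular covariance. We give a short, self-contained proof of their linear and nonlinear theorems under slightly weaker hypotheses. The rescaled error is compared with an autoregression whose terms are exactly standard normal. The only probabilistic tools are the inequalities of Jensen and Doob and the Borel–Cantelli lemmas.

*Keywords:* Stochastic approximation; Law of the iterated logarithm; Lyapunov equation; Gaussian autoregression

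## 1. Introduction

Let $F:\mathbf R^d\to\mathbf R^d$ have a zero $\theta$ at which it is differentiable, with Jacobian matrix $A$. A stochastic approximation procedure for $\theta$ is a recursion

$$X_n=X_{n-1}-a_n(F(X_{n-1})+\Psi_n)+b_nV_n,\qquad n\geqslant1, \tag{1}$$

in which the random vectors $V_n$ and $\Psi_n$ represent noise and bias, the $b_n$ are real numbers, and the step sizes satisfy

$$a_n>0,\qquad a_n\to0,\qquad t_n=a_1+\dots+a_n\to\infty. \tag{2}$$

Put $\ell_n=\ln\max\{t_n,\mathrm e\}$. A law of the iterated logarithm (LIL) for (1) is a statement of the form

$$\limsup_{n\to\infty}\left(\frac{a_n}{b_n^2\ell_n}\right)^{1/2}\|X_n-\theta\|=L\quad\text{almost surely (a.s.).} \tag{3}$$

Such laws go back to Gaposhkin and Krasulina (1974). For $d>1$ and particular step sizes, rates were obtained by Ruppert (1982), Korostelev (1983) and Pelletier (1998). Koval (1998) treated general step sizes and bounded $L$. Koval and Schwabe (2003) then computed $L$, assuming that $X_n\to\theta$ a.s., that the bias is small, and that the noise and the coefficients satisfy the conditions recalled in Section 2. Later, Mokkadem and Pelletier (2005) showed for a class of convergent procedures that the normalized errors have an ellipsoid as their limit set. For $a_n=b_n=1/n$ and martingale noise, Zhang (2016) gave a Gaussian approximation that also leads to a LIL.

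To our knowledge, the original proof is the only one that covers the theorem of Koval and Schwabe in its full generality. It develops a LIL for matrix-normalized Gaussian sums and verifies its hypotheses through Jordan form and growth estimates. It also quotes four substantial results:

- the upper bound of Koval (2002, Theorem 2);
- a theorem on correlated Gaussian sequences (Lai, 1973, Theorem 2);
- the convergence of the normalized covariances (Zhu, 1996, Lemmas 9 and 10);
- a linearization lemma (Koval, 1998, Lemma 2).

The proof below needs none of this. In suitable coordinates, we change the transition matrix of the rescaled recursion by $\mathrm o(a_n)$, so that with Gaussian noise the standard normal law is preserved *exactly*. No covariance then has to be estimated, and each step is a Euclidean contraction. The LIL for this autoregression is proved as for Brownian motion. A single one-step estimate absorbs the change of matrix, the non-Gaussian part of the noise, the nonlinearity and the bias. To treat these together we work with the equation

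$$Y_n=(I-a_nA)Y_{n-1}+b_nV_n+a_nR_n,\qquad n\geqslant1, \tag{4}$$

where $Y_0$ is arbitrary and $R_n$ is a remainder.

Several ingredients are borrowed. The passage to Gaussian noise by partial summation is taken from Koval and Schwabe (2003, Lemma 3), and appears here in a one-step form. Coordinates adapted to a Lyapunov equation are classical, as is comparison with a discrete Ornstein–Uhlenbeck process (see Haque et al., 2026, for a recent use). Composing a rotation with a variance-preserving autoregressive step is familiar from splitting schemes for Langevin sampling (cf. Leimkuhler and Matthews, 2013). Our contribution is the use of such a step as the comparison process for the LIL.

Section 2 states the result for (4). Section 3 treats the Gaussian autoregression, and Section 4 carries out the comparison. The result for (1) is deduced in Section 5.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the induced matrix norm, and $\lambda^*$ for the smallest real part of an eigenvalue of $A$. For a symmetric matrix, $H>0$ means positive definiteness, and $H^{1/2}$ is then the positive definite square root. The *limit set* of a sequence consists of its subsequential limits. For random sequences, the symbols $\mathrm O$ and $\mathrm o$ are understood pathwise.

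## 2. The LIL for the perturbed linear equation (4)

Suppose that $b_n\ne0$ for large $n$ and that, for some real $\tau$,

$$\lim_{n\to\infty}\frac1{a_n}\left(1-\frac{b_n^2/a_n}{b_{n-1}^2/a_{n-1}}\right)=\tau<2\lambda^*, \tag{5}$$

$$b_n/b_{n-1}=1+\mathrm O(a_n). \tag{6}$$

Given a matrix $D>0$, put

$$B=A-\frac\tau2I,\qquad \Sigma=\int_0^\infty \mathrm e^{-tB}D\,\mathrm e^{-tB^\top}\,\mathrm dt. \tag{7}$$

By (5) the eigenvalues of $B$ have positive real parts, so $\mathrm e^{-tB}$ decays exponentially. Thus the integral converges, and $\Sigma>0$.

**Theorem 1.** *Let* (2), (5) *and* (6) *hold. Suppose that there are independent* $N(0,D)$ *vectors* $\Gamma_1,\Gamma_2,\dots$, *with* $D>0$, *for which*

$$\left\|\sum_{i=1}^n(V_i-\Gamma_i)\right\|=\mathrm o\big((\ell_n/a_n)^{1/2}\big)\quad a.s., \tag{8}$$

*and that the remainder in* (4) *satisfies*

$$\|R_n\|=\mathrm o\big(\|Y_{n-1}\|+(b_n^2\ell_n/a_n)^{1/2}\big)\quad a.s. \tag{9}$$

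*Then, almost surely, the sequence* $(2b_n^2\ell_n/a_n)^{-1/2}Y_n$ *is bounded and has the limit set* $\{\Sigma^{1/2}x:\|x\|\leqslant1\}$. *In particular,*

$$\limsup_{n\to\infty}\left(\frac{a_n}{b_n^2\ell_n}\right)^{1/2}\|Y_n\|=(2\|\Sigma\|_2)^{1/2}\quad a.s. \tag{10}$$

Conditions (5), (6) and (8) are conditions (7), (8) and (9) of Koval and Schwabe (2003). Their Theorem 1 is (10) in the case $R_n=0$, $Y_0=0$. They also assume that $\lambda^*>0$ and that $b_n^2/a_n$ is nonincreasing, which we do not need. The description of the limit set, a conclusion of the kind obtained by Mokkadem and Pelletier (2005), requires no additional work.

## 3. Auxiliary results

In this section we assume (2), and $\Gamma_1,\Gamma_2,\dots$ are independent $N(0,D)$ vectors. The matrix $B$ is any real matrix with

$$B+B^\top=D>0.$$

Section 4 reduces the general case to this one.

Let $2\mu$ and $\nu$ be the smallest and the largest eigenvalue of $D$. Choose $m\geqslant 1$ such that $\nu a_n\leqslant1/2$ for $n\geqslant m$, and for these $n$ define

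$$C_n=(I-a_nD)^{1/2}\exp\big(a_n(B^\top-B)/2\big).$$

The second factor is orthogonal, because $B^\top-B$ is skew-symmetric. This gives the first of the relations

$$C_nC_n^\top=I-a_nD,\qquad C_n=I-a_nB+\mathrm O(a_n^2). \tag{11}$$

The second follows by expanding both factors, since $-D/2+(B^\top-B)/2=-B$. As $\mathrm e^{-y}\leqslant\sqrt{1-y}\leqslant1-y/2$ for $0\leqslant y\leqslant1/2$, we also have

$$\mathrm e^{-\nu a_n}\|x\|\leqslant\|C_nx\|\leqslant(1-\mu a_n)\|x\|,\qquad x\in\mathbf R^d. \tag{12}$$

Our comparison process is

$$U_m=D^{-1/2}\Gamma_m,\qquad U_n=C_nU_{n-1}+\sqrt{a_n}\,\Gamma_n,\quad n>m. \tag{13}$$

Since $C_nC_n^\top+a_nD=I$, induction shows that *every $U_n$ has the law $N(0,I)$*.

**Proposition 1.** *Almost surely, the sequence* $U_n/\sqrt{2\ell_n}$ *is bounded and its limit set is the closed unit ball.*

**Proof.** We follow the textbook proof of the LIL for Brownian motion, using short time blocks for the upper bound and long ones for the lower bound.

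*Upper bound.* Jensen's inequality and (12) give

$$\mathbf E\big(\|U_n\|\,\big|\,\Gamma_1,\dots,\Gamma_{n-1}\big)\geqslant\|C_nU_{n-1}\|\geqslant \mathrm e^{-\nu a_n}\|U_{n-1}\|,$$

so $\mathrm e^{\nu t_n}\|U_n\|$ is a submartingale. Fix $h\in(0,1)$. By (2), for large $k$ the block $J_k=\{n\geqslant m: kh\leqslant t_n<(k+1)h\}$ is finite and nonempty. Let $p$ be its last element and put

$$M_n=\exp\left(\frac{1-h}2\,\mathrm e^{2\nu(t_n-t_p)}\|U_n\|^2\right),\qquad n\in J_k.$$

These variables are integrable, and $\mathbf EM_p=h^{-d/2}$, because each $U_n$ is standard normal. They arise from $\mathrm e^{\nu t_n}\|U_n\|$ through one increasing convex function, so they form a submartingale. By Doob's maximal inequality,

$$\mathbf P\Big(\max_{n\in J_k}M_n>k^{1+h}\Big)\leqslant k^{-1-h}\,\mathbf EM_p=h^{-d/2}k^{-1-h}.$$

The right side is summable. By the first Borel–Cantelli lemma, a.s. for all large $k$ and all $n\in J_k$,

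$$\frac{1-h}2\,\mathrm e^{-2\nu h}\|U_n\|^2\leqslant(1+h)\ln k\leqslant(1+h)(\ell_n-\ln h).$$

Letting $n\to\infty$ and then $h\to0$ along a sequence, we get

$$\limsup_{n\to\infty}\|U_n\|/\sqrt{2\ell_n}\leqslant1\quad\text{a.s.} \tag{14}$$

*Lower bound.* For large $k$, let $n_k$ be the first index with $t_{n_k}\geqslant k\ln k$. Since $a_n\to0$, we have $t_{n_k}=k\ln k+\mathrm o(1)$. Hence $t_{n_k}-t_{n_{k-1}}\to\infty$ and $\ell_{n_k}\sim\ln k$. Iterating (13) gives

$$U_{n_k}=P_kU_{n_{k-1}}+\xi_k,\qquad P_k=C_{n_k}\cdots C_{n_{k-1}+1},$$

where $\xi_k$ is a linear function of the $\Gamma_j$ with $n_{k-1}<j\leqslant n_k$. Thus the $\xi_k$ are independent centred Gaussian vectors. As $\xi_k$ is independent of $U_{n_{k-1}}$, its covariance is $I-P_kP_k^\top$. By (12),

$$\|P_k\|_2\leqslant\exp\big(-\mu(t_{n_k}-t_{n_{k-1}})\big)\to0.$$

Fix $x$ with $\|x\|<1$. The covariance of $\xi_k$ tends to $I$, so its density equals $k^{-\|x\|^2+\mathrm o(1)}$ uniformly on the ball of radius 1 about $x\sqrt{2\ln k}$. Therefore

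$$\sum_k\mathbf P\big(\|\xi_k-x\sqrt{2\ln k}\,\|\leqslant1\big)=\infty,$$

and by the second Borel–Cantelli lemma infinitely many of these events occur a.s. Moreover, $P_kU_{n_{k-1}}=\mathrm o(\sqrt{\ln k})$ a.s. by (14). So $x$ is a.s. a subsequential limit of $U_{n_k}/\sqrt{2\ell_{n_k}}$.

Apply this to a countable dense subset of the open unit ball. Limit sets are closed, so the limit set a.s. contains the closed unit ball. Boundedness and the opposite inclusion follow from (14). □

We also need a standard fact on numerical sequences, of the type used by Chung (1954).

**Lemma 1.** *Let* (2) *hold, let* $\mu>0$, *and let* $\varepsilon_n\to0$. *If* $u_n\geqslant0$ *and*

$$u_n\leqslant(1-\mu a_n)u_{n-1}+a_n\varepsilon_n(u_{n-1}+1)$$

*for all large* $n$, *then* $u_n\to0$.

**Proof.** Fix $\delta\in(0,1)$. For large $n$ we have $\varepsilon_n\leqslant\mu\delta/2$, and hence

$$u_n-\delta\leqslant(1-\mu a_n/2)(u_{n-1}-\delta).$$

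By (2) the factors $1-\mu a_n/2$ are eventually positive and their product tends to zero. Thus $\limsup u_n\leqslant\delta$. □

## 4. Proof of Theorem 1

*Change of coordinates.* Integrating the derivative of $\mathrm e^{-tB}D\mathrm e^{-tB^\top}$ over $[0,\infty)$ gives the Lyapunov equation $B\Sigma+\Sigma B^\top=D$. With $T=\Sigma^{-1/2}$ it reads

$$TBT^{-1}+(TBT^{-1})^\top=TDT.$$

Multiply $Y_n,V_n,R_n,\Gamma_n$ by $T$, and replace $A,B,D$ by $TAT^{-1},TBT^{-1},TDT$. This preserves (4) and all the hypotheses, and maps the ellipsoid of the theorem onto the unit ball. We may therefore assume that $\Sigma=I$ and $B+B^\top=D$, and take $C_n$ and $U_n$ from Section 3.

The rest of the proof is deterministic. Fix a sample point at which (8), (9) and the conclusion of Proposition 1 hold.

*Rescaling.* Let $s_n=b_n/\sqrt{a_n}$. By (6) the sign of $s_n$ is eventually constant. Hence (5) and (6) give

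$$\frac{s_{n-1}}{s_n}=1+\frac\tau2a_n+\mathrm o(a_n),\qquad \sqrt{\frac{a_n}{a_{n-1}}}=\frac{b_n}{b_{n-1}}\,\frac{s_{n-1}}{s_n}=1+\mathrm O(a_n).$$

In view of (11), it follows that

$$\frac{s_{n-1}}{s_n}(I-a_nA)=C_n+\mathrm o(a_n),\qquad \sqrt{\frac{a_n}{a_{n-1}}}\;I=C_n+\mathrm O(a_n). \tag{15}$$

For large $n$ put

$$Z_n=\frac{Y_n}{s_n},\qquad W_n=\sqrt{a_n}\sum_{i=1}^n(V_i-\Gamma_i).$$

Dividing (4) by $s_n$ and using (9) and (15), we obtain

$$Z_n=C_nZ_{n-1}+\sqrt{a_n}\,V_n+a_n\,\mathrm o\big(\|Z_{n-1}\|+\sqrt{\ell_n}\big). \tag{16}$$

By definition, $W_n=\sqrt{a_n/a_{n-1}}\,W_{n-1}+\sqrt{a_n}(V_n-\Gamma_n)$, and (8) says that $W_n=\mathrm o(\sqrt{\ell_n})$. So (15) also gives

$$W_n=C_nW_{n-1}+\sqrt{a_n}\,(V_n-\Gamma_n)+a_n\,\mathrm o\big(\sqrt{\ell_n}\big). \tag{17}$$

*Comparison.* Let $\Delta_n=Z_n-U_n-W_n$. When (13) and (17) are subtracted from (16), the noise terms cancel. Also, $\|Z_{n-1}\|\leqslant\|\Delta_{n-1}\|+\mathrm O(\sqrt{\ell_n})$ by Proposition 1 and (8). Therefore

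$$\Delta_n=C_n\Delta_{n-1}+a_n\,\mathrm o\big(\|\Delta_{n-1}\|+\sqrt{\ell_n}\big).$$

Since $\|C_n\|_2\leqslant1-\mu a_n$ and $\ell_{n-1}\leqslant\ell_n$, Lemma 1 applies to $u_n=\|\Delta_n\|/\sqrt{\ell_n}$. We conclude that

$$Z_n-U_n=\Delta_n+W_n=\mathrm o\big(\sqrt{\ell_n}\big).$$

By Proposition 1, the sequence $Z_n/\sqrt{2\ell_n}$ is bounded and has the unit ball as its limit set. The same is true of $(2b_n^2\ell_n/a_n)^{-1/2}Y_n$, which differs from it only by an eventually constant sign.

In the original coordinates the limit set is $\{\Sigma^{1/2}x:\|x\|\leqslant1\}$. The largest norm of a point in this set is $\|\Sigma\|_2^{1/2}$, which gives (10). □

## 5. The LIL for the nonlinear equation (1)

**Theorem 2.** *Let* (2), (5), (6) *and* (8) *hold, with* $\Gamma_n$ *and* $D>0$ *as in Theorem 1. Suppose that*

$$X_n\to\theta\quad a.s., \tag{18}$$

$$F(\theta)=0,\qquad F(x)=A(x-\theta)+\mathrm o(\|x-\theta\|)\quad\text{as }x\to\theta, \tag{19}$$

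$$\|\Psi_n\|=\mathrm o\big(\|X_{n-1}-\theta\|+(b_n^2\ell_n/a_n)^{1/2}\big)\quad a.s. \tag{20}$$

*Then the conclusions of Theorem 1 hold with* $X_n-\theta$ *in place of* $Y_n$. *In particular,* (3) *holds with*

$$L=\left(2\left\|\int_0^\infty \mathrm e^{((\tau/2)I-A)t}D\,\mathrm e^{((\tau/2)I-A^\top)t}\,\mathrm dt\right\|_2\right)^{1/2}.$$

**Proof.** The sequence $Y_n=X_n-\theta$ solves (4) with

$$R_n=A(X_{n-1}-\theta)-F(X_{n-1})-\Psi_n.$$

Conditions (18)–(20) give (9), so Theorem 1 applies. □

**Remark.** Koval and Schwabe (2003, Theorem 2) assume that either $\|\Psi_n\|=\mathrm O((b_n^2/a_n)^{1/2})$ or $\|\Psi_n\|=\mathrm o(\|X_{n-1}-\theta\|)$ a.s. Since $\ell_n\to\infty$, each alternative implies (20). Theorem 2 therefore contains their theorem.

Their two corollaries on power step sizes are recovered as follows.

**Corollary 1.** *Assume* (18)–(20) *and* (8), *with* $\Gamma_n$ *and* $D>0$ *as in Theorem 1.*

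(a) *If* $a_n=1/n$ *and* $b_n=n^{-(1+\beta)/2}$, *where* $0<\beta<2\lambda^*$, *then, with* $\tau=\beta$ *in* (7),

$$\limsup_{n\to\infty}\left(\frac{n^\beta}{\ln\ln n}\right)^{1/2}\|X_n-\theta\|=(2\|\Sigma\|_2)^{1/2}\quad a.s.$$

(b) *If* $a_n=n^{-a}$ *and* $b_n=n^{-b}$, *where* $0<a<1$ *and* $b>a/2$, *and if* $\lambda^*>0$, *then, with* $\tau=0$ *in* (7),

$$\limsup_{n\to\infty}\left(\frac{n^{2b-a}}{\ln n}\right)^{1/2}\|X_n-\theta\|=(2(1-a)\|\Sigma\|_2)^{1/2}\quad a.s.$$

**Proof.** In both cases (2) is clear, and $b_n/b_{n-1}=1+\mathrm O(1/n)$ gives (6). The quotient inside the parentheses in (5) is $(1-1/n)^\beta$ in case (a) and $(1-1/n)^{2b-a}$ in case (b), so (5) holds with the stated $\tau$. Finally, $\ell_n\sim\ln\ln n$ in case (a) and $\ell_n\sim(1-a)\ln n$ in case (b). Now apply Theorem 2. □
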